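\documentclass{article}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Sharp exponents for the conditioning of simultaneous diagonalization via congruence and their implications in optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the $n\times n$ real symmetric matrices $C_1,\ldots,C_m$ are simultaneously diagonalizable via congruence (SDC) and that $C_1$ is nonsingular. By a theorem of Nguyen, Nguyen, Le and Sheu, the SDC property can be recognized from the triples containing $C_1$. We determine how far this principle extends to the condition number of the congruence. Assume that $C_1$ and any $k$ other members, $1\le k\le q=\min\{m,n\}-1$, have a diagonalizing congruence of condition number at most $K$. The least exponent $e$ for which the whole collection always has one of condition number at most $K^e$ is, up to absolute constant factors,
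$$\frac{\sqrt{q(k+t)}}{k},\qquad t=\frac{d}{\log_2(2q/d)},\qquad d=\min\{q,\lfloor\log_2n\rfloor\}.$$
For $m\ge n$ this is of order $\sqrt{n/k}$. If a factor depending on $n$ is allowed in front, the least exponent is exactly $\lceil d/k\rceil$. Both lower bounds come from explicit positive definite collections. When $C_1$ has corank $s\le q$, the first upper bound persists for $k\ge s$, while no bound exists for $k<s$.
\end{abstract}

\section{Introduction}

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and let $m,n\ge2$. A collection $\C=\{C_1,\ldots,C_m\}\subset\mathcal S^n$ is SDC if a single nonsingular real $R$ makes every $R^TC_iR$ diagonal. Hiriart-Urruty \cite{Urruty} asked for usable criteria for this property. Jiang and Li \cite{Jiang} treated two matrices, and Nguyen, Nguyen, Le and Sheu \cite{NNLS} treated any number. For nonsingular $C_1$, Theorem 2 of \cite{NNLS} says that $\C$ is SDC exactly when each $C_1^{-1}C_i$ is diagonalizable over $\R$ and each $C_jC_1^{-1}C_i$ is symmetric. No condition involves more than three matrices.

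The interest of SDC in optimization comes from the substitution $v=Ry$, which makes a quadratically constrained quadratic program (QCQP) separable \cite{Ben-Tal,Jiang,NNLS}. The substitution distorts distances by the factor $\cond R=\|R\|\,\|R^{-1}\|$, where $\|\cdot\|$ is the spectral norm. For an SDC collection we therefore put
$$\kappa(\C)=\min\{\cond R:\ R^TC_iR\hbox{ is diagonal for all }i\}.$$
For $S\subset\{2,\ldots,m\}$ let $\C_S=\{C_1\}\cup\{C_i:i\in S\}$, and set
$$K_k=\max_{|S|\le k}\kappa(\C_S).$$
Thus $K_1$ and $K_2$ measure the pairs and triples examined in \cite{NNLS}. Clearly $K_k\le\kappa(\C)$. Our question is how much larger $\kappa(\C)$ can be.

Let us review what is known. The criteria in \cite{BMV,LeNguyen,Gomes} and the relaxed notions in \cite{WangJiang} concern the existence of a congruence. For positive definite collections, He and Kressner \cite[Lemma 16]{HeKressner} bound the condition number of a computed congruence through that of a convex combination of the $C_i$. The closest bound in terms of subcollections that we know comes from Wermer's averaging argument for commuting spectral measures \cite{Wermer}. For nonsingular $C_1$ it gives $\kappa(\C)\le K_k^{2\lceil(m-1)/k\rceil}$. An exponent linear in $m$ is also what one would guess from \cite{NNLS}, where $R$ is built as a product of $m-1$ congruences. Related estimates are due to Demmel \cite{Demmel} for a single block decomposition, and to McCarthy and Schwartz \cite{MS} for a chain of projections.

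We find the order of the best exponent for all $n$, $m$ and $k$. Throughout,
\begin{equation}\label{par}
\begin{gathered}
q=\min\{m,n\}-1,\qquad d=\min\{q,\lfloor\log_2n\rfloor\},\qquad b=q/d,\\
t=\frac{d}{\log_2(2b)},\qquad \Lambda=\frac{\sqrt{q(k+t)}}{k},\qquad 1\le k\le q.
\end{gathered}
\end{equation}
Among SDC collections with $C_1$ nonsingular, we construct examples with $\kappa(\C)\ge K_k^{\Lambda/5}>1$, and we prove that $\kappa(\C)\le K_k^{O(\Lambda)}$ always holds (Theorem \ref{main}). The examples constrain every congruence, so no algorithm can avoid the loss. They have $K_k$ close to $1$. As $K_k\to\infty$ with $n$ fixed, the exponent is instead exactly $\lceil d/k\rceil$ (Theorem \ref{large}).

Several ideas come from quantum query complexity, although the proofs use only matrix analysis. A matrix logarithm reduces our problem to estimating the adversary bound \cite{HLS}, in its version for $k$ parallel queries \cite{JMW}, for identifying one of $n$ given strings. The passage resembles the relation between the multiplicative and additive adversary bounds \cite{MR}. For $k=1$ and binary strings, the order of the identification problem was found by Kothari \cite{Kothari}. For parallel search for several items, Grover and Radhakrishnan \cite{GR} found the order up to a logarithmic factor, and our example is a matrix counterpart of that search problem. What we add is the reduction (Lemma \ref{log}) and an estimate without logarithmic loss for arbitrary sets of strings and every $k$ (Lemma \ref{estimate}).

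As in \cite{NNLS}, we separate two cases. Section 2 deals with a {\em nonsingular collection}, in which $C_1$ is invertible. Section 3 deals with a singular $C_1$ and shows that its corank is the exact threshold for $k$. Section 4 gives a consequence for QCQP and a question that remains open.

\section{The conditioning problem of nonsingular collection}

In this section $\C$ is SDC and $C_1$ is invertible. The matrices $M_i=C_1^{-1}C_i$, $2\le i\le m$, are then diagonalized by a common real similarity. Let $X\subset\R^{m-1}$ be the set of their joint eigenvalues $x=(x_2,\ldots,x_m)$, so that $|X|\le n$, and let $E_x$ be the joint spectral projections. We write $x_S$ for the restriction of $x$ to $S$. Some $q$ coordinates already separate the points of $X$: as long as two points are not separated, one more coordinate increases the number of classes. All constants in $O(\cdot)$ are absolute.

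The plan is as follows.
\begin{itemize}
\item[(S1)] We express $\kappa$ through inner products and build the example (Lemmas \ref{inner} and \ref{example}).
\item[(S2)] We replace condition numbers by norms of off-diagonal parts of one symmetric matrix (Lemma \ref{log}).
\item[(S3)] We bound the whole off-diagonal part by the parts that $k$ coordinates can see (Lemmas \ref{guess} and \ref{estimate}).
\end{itemize}

Call $G\succ0$ {\em $S$-adapted} if distinct joint eigenspaces of $(M_i)_{i\in S}$ are $G$-orthogonal. The first lemma collects standard facts; compare \cite{Demmel}.

\begin{lem}\label{inner}
Let $S\subset\{2,\ldots,m\}$.
\begin{itemize}
\item[(i)] $\kappa(\C_S)$ is the least $\cond R$ such that all $R^{-1}M_iR$, $i\in S$, are diagonal. It is also the least $\sqrt{\cond G}$ over $S$-adapted $G$.
\item[(ii)] A matrix acting on each joint eigenspace of $(M_i)_{i\in S}$ as a scalar in $[-1,1]$ has norm at most $\kappa(\C_S)$.
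\item[(iii)] $\kappa(\C)\le\sum_{x\in X}\|E_x\|$.
\end{itemize}
\end{lem}

\begin{proof}
Since $R^{-1}M_iR=(R^TC_1R)^{-1}R^TC_iR$, a diagonalizing congruence is a diagonalizing similarity. Such a similarity gives the $S$-adapted matrix $G=(RR^T)^{-1}$, with $\cond G=(\cond R)^2$.

Now let $G$ be $S$-adapted. The joint eigenspaces are $C_1$-orthogonal because each $C_1M_i$ is symmetric. On each of them, the forms $C_i$, $i\in S$, are multiples of $C_1$. Choose in each a $G$-orthonormal basis that diagonalizes $C_1$. These bases form a matrix $R$ that diagonalizes $\C_S$ by congruence and satisfies $R^TGR=I$. The minimum over $G$ is attained by compactness. This proves (i), and (ii) follows by conjugating with an optimal $R$.

For (iii), put $\sigma=\sum_x\|E_x\|$ and $G=\sum_xE_x^TE_x/\|E_x\|$. This matrix is $\{2,\ldots,m\}$-adapted, and $v^TGv\le\sigma\|v\|^2$. The Cauchy--Schwarz inequality gives $\|v\|^2\le(\sum_x\|E_xv\|)^2\le\sigma\,v^TGv$.
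\end{proof}

\begin{rem}\label{realize}
Suppose that matrices $M_i$ with positive eigenvalues are diagonalized by a common similarity $R$. Then $C_1=(RR^T)^{-1}$ and $C_i=C_1M_i$ form an SDC collection of positive definite matrices, since $R^TC_iR=R^{-1}M_iR$. Adding positive multiples of $C_1$ to the collection changes neither $\kappa(\C)$ nor $K_k$.
\end{rem}

\begin{lem}\label{example}
Let $p,u$ be positive integers with $pu\le m-1$ and $(p+1)^u\le n$, and let $\varepsilon>0$. There is an SDC collection of $m$ positive definite matrices in $\mathcal S^n$ such that
$$\ln K_k\le\varepsilon\min\{k,\sqrt{ku}\},\qquad \ln\kappa(\C)\ge u\arsinh(\varepsilon\sqrt p).$$
\end{lem}

\begin{proof}
Let $e_0,\ldots,e_p$ be the standard basis of $\R^{p+1}$. For $1\le i\le p$ and $A\subset\{1,\ldots,p\}$, define
$$P_i=e_i(e_i+\varepsilon e_0)^T,\qquad R_A=I-\varepsilon\Big(\sum_{i\in A}e_i\Big)e_0^T.$$
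For $i\in A$ we have $P_iR_Ae_0=0$, and $P_ie_j=\delta_{ij}e_i$ for $j\ge1$. Hence $R_A^{-1}P_iR_A=e_ie_i^T$. The singular values of $\left(\begin{smallmatrix}1&0\\ a&\pm1\end{smallmatrix}\right)$ are $\exp(\pm\arsinh(|a|/2))$. Apply this in the plane spanned by $e_0$ and $\sum_{i\in A}e_i$, and in the plane spanned by $e_0$ and $\sum_{i=1}^pe_i$. We obtain
\begin{equation}\label{shear}
\|R_A\|=\|R_A^{-1}\|\le e^{\varepsilon\sqrt{|A|}/2},\qquad
\Big\|I-2\sum_{i=1}^pP_i\Big\|=e^{\arsinh(\varepsilon\sqrt p)}.
\end{equation}

Let $P_{ji}$ act as $P_i$ on the $j$-th factor of $(\R^{p+1})^{\otimes u}$, and extend it by zero to $\R^n$. Apply Remark \ref{realize} to the $pu$ matrices $I+P_{ji}$.

A choice of at most $k$ of them is a list $A_1,\ldots,A_u$ with $\sum_j|A_j|\le k$. They are diagonalized by $(R_{A_1}\otimes\cdots\otimes R_{A_u})\oplus I$. By \eqref{shear}, the logarithm of its condition number is at most
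$$\varepsilon\sum_j\sqrt{|A_j|}\le\varepsilon\min\{k,\sqrt{ku}\}.$$
On the other hand, $\prod_j(I-2\sum_iP_{ji})$ acts as $\pm1$ on each joint eigenspace of the whole collection. Its norm is $\exp(u\arsinh(\varepsilon\sqrt p))$. Lemma \ref{inner} gives both claims.
\end{proof}

We turn to the upper bound. Let $H=(H_{xy})_{x,y\in X}$ be a symmetric block matrix. Denote by $H^S$ the matrix obtained by keeping the blocks with $x_S\ne y_S$ and setting the others to zero. Let $H^{\rm off}$ keep all blocks with $x\ne y$. After a permutation, $H-H^S$ is a direct sum of principal submatrices of $H$, so $\|H^S\|\le2\|H\|$.

Two classical facts will be used. The logarithm is operator monotone: $0\prec A\preceq B$ implies $\ln A\preceq\ln B$ \cite[Chapter V]{Bhatia}. By Finsler's lemma \cite{Finsler}, if $B\succeq0$ and the symmetric matrix $A$ is positive definite on $\ker B$, then $B+\nu A\succ0$ for all small $\nu>0$.

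\begin{lem}\label{log}
There is a symmetric block matrix $H$ indexed by $X$ such that
$$\|H^{\rm off}\|\ge\ln\kappa(\C)\qquad\hbox{and}\qquad\|H^S\|\le2\ln\kappa(\C_S)\quad\hbox{for every }S.$$
\end{lem}

\begin{proof}
Put $\kappa=\kappa(\C)$. Take an optimal congruence $R$, scaled so that $\Gamma=R^TR$ has extreme eigenvalues $\kappa$ and $\kappa^{-1}$. Group the columns of $R$ by their joint eigenvalue $x$, and let $H=\ln\Gamma$. A matrix $G\succ0$ is $S$-adapted exactly when $(R^TGR)^S=0$. By Lemma \ref{inner}(i), $\kappa(\C_S)$ is therefore the least $c$ for which some symmetric $F$ satisfies
\begin{equation}\label{sandwich}
F^S=0,\qquad c^{-1}\Gamma\preceq F\preceq c\,\Gamma.
\end{equation}
For such an $F$, operator monotonicity gives $\|H-\ln F\|\le\ln c$. Since $(\ln F)^S=0$, we get $\|H^S\|=\|(H-\ln F)^S\|\le2\ln c$.

Suppose now that $\|H^{\rm off}\|<\ln\kappa$, and put $A=H-H^{\rm off}$. On $\ker(\kappa I-\Gamma)$ the matrix $H$ acts as $\ln\kappa$, so $A$ is positive definite there. In the same way, $-A$ is positive definite on $\ker(\Gamma-\kappa^{-1}I)$. By Finsler's lemma, for small $\nu>0$ the block diagonal matrix $F=I+\nu A$ satisfies
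$$\kappa F-\Gamma\succ0,\qquad\Gamma-\kappa^{-1}F\succ0.$$
Thus \eqref{sandwich} holds for $S=\{2,\ldots,m\}$ with some $c<\kappa$, a contradiction.
\end{proof}

For the next two lemmas we keep only $q$ coordinates that separate $X$, and label them $1,\ldots,q$. We normalize $H$ by assuming
\begin{equation}\label{normal}
\|H^S\|\le1\quad\hbox{whenever }|S|\le k.
\end{equation}
For a block vector $z=(z_x)$ and $Y\subset X$, let $z_Y$ agree with $z$ on $Y$ and vanish elsewhere. Comparing blocks gives
\begin{equation}\label{split}
z^TH^{S\cup S'}z=z^TH^Sz+\sum_Yz_Y^TH^{S'}z_Y,
\end{equation}
where $Y$ runs over the classes of points with the same restriction to $S$. In particular $\|H^{S\cup S'}\|\le\|H^S\|+\|H^{S'}\|$, and hence
\begin{equation}\label{direct}
\|H^S\|\le\lceil|S|/k\rceil\le(k+|S|)/k\quad\hbox{for every }S.
\end{equation}

This bound improves when the coordinates in question can be guessed with few errors. The proof rotates every coordinate through small angles, a device inspired by Grover's search and by the use of the Elitzur--Vaidman test in \cite{LinLin}.

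\begin{lem}\label{guess}
Assume \eqref{normal}. Let $B\subset\{1,\ldots,q\}$ and $g\in\R^B$, and let $w(x)$ be the number of $i\in B$ with $x_i\ne g_i$. For every integer $N\ge1$ and every $z$,
$$|z^TH^Bz|\le\frac3k\sum_{x\in X}\|z_x\|^2\Big(N\big(k+w(x)\big)+\frac{|B|}N\Big).$$
\end{lem}

\begin{proof}
Put $D_x=\{i\in B:x_i\ne g_i\}$. We have $x_B\ne y_B$ exactly when either $D_x\ne D_y$, or $D_x=D_y=D$ and $x_D\ne y_D$. Apply \eqref{direct} to each class $\{x:D_x=D\}$. The pairs of the second kind then contribute, in absolute value, at most
\begin{equation}\label{second}
\frac1k\sum_x\|z_x\|^2\big(k+w(x)\big).
\end{equation}

For the first kind, let $\varphi=\pi/(4N)$. For $1\le j\le N$ and $i\in B$, set $\theta_{ji}(x)=(2j-1)\varphi$ if $i\in D_x$, and $\theta_{ji}(x)=\varphi$ otherwise. For $S\subset B$ define
$$a_{jS}(x)=\prod_{i\in S}\sin\theta_{ji}(x)\prod_{i\in B\setminus S}\cos\theta_{ji}(x),\qquad\sigma_S(x)=(-1)^{|S\cap D_x|}.$$
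Let $h=|D_x\triangle D_y|$. The following sums over $S$ factor over the coordinates, and a coordinate outside $D_x\triangle D_y$ gives the factor $1$. With the convention $0^0=1$,
\begin{align*}
\sum_Sa_{jS}(x)a_{jS}(y)&=\cos^h\big((2j-2)\varphi\big),\\
\sum_Sa_{jS}(x)a_{jS}(y)\sigma_S(x)\sigma_S(y)&=\cos^h(2j\varphi).
\end{align*}
Subtract and sum over $j$. The sum telescopes, and $\cos(2N\varphi)=0$, so
\begin{equation}\label{tele}
\sum_{j=1}^N\sum_Sa_{jS}(x)a_{jS}(y)\big(1-\sigma_S(x)\sigma_S(y)\big)=
\begin{cases}1,&D_x\ne D_y,\\0,&D_x=D_y.\end{cases}
\end{equation}

Let $\Sigma_S$ be block diagonal with blocks $\sigma_S(x)I$, and let $z^{jS}$ have blocks $a_{jS}(x)z_x$. By \eqref{tele}, the pairs of the first kind contribute
\begin{equation}\label{first}
\sum_{j,S}(z^{jS})^T(H-\Sigma_SH\Sigma_S)z^{jS}.
\end{equation}
Since $\sigma_S(x)$ depends only on $x_S$, we have $H-\Sigma_SH\Sigma_S=H^S-\Sigma_SH^S\Sigma_S$. By \eqref{direct}, its norm is at most $2(k+|S|)/k$.

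For fixed $j$ and $x$, the numbers $a_{jS}(x)^2$ form a probability distribution on the sets $S$. Under it, $|S|$ has mean $\sum_i\sin^2\theta_{ji}(x)\le w(x)+|B|/N^2$. The absolute value of \eqref{first} is therefore at most
$$\frac{2N}k\sum_x\|z_x\|^2\Big(k+w(x)+\frac{|B|}{N^2}\Big).$$
Adding \eqref{second} finishes the proof.
\end{proof}

Good guesses are supplied by a majority vote that may abstain, as in the model of \cite{SZB}. We use it with a random stopping time, which is a standard device in online learning.

\begin{lem}\label{estimate}
If $|X|\le n$ and \eqref{normal} holds, then $\|H^{\rm off}\|=O(\Lambda)$.
\end{lem}

\begin{proof}
Put $a=\lceil k+t\rceil$. If $q\le a$ or $b<16$, then $q=O(k+t)$, because $q=tb\log_2(2b)$. In this case \eqref{direct} suffices. So assume $q>a$ and $b\ge16$. Then $d=\lfloor\log_2n\rfloor$ and $\log_2n\le2d$. Let $L=b^{1/4}\ge2$.

\smallskip
\noindent{\em The predictors.} Let $\pi$ be a uniformly random ordering of the coordinates. For $x\in X$ and $0\le\tau\le q$, let $Z_\tau$ be the set of points of $X$ that agree with $x$ at $\pi(1),\ldots,\pi(\tau)$. The $\tau$-th predictor treats a coordinate $i$ as follows. If more than $(1-1/L)|Z_\tau|$ points of $Z_\tau$ share a value at $i$, it guesses that value. Otherwise it abstains.

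Apply the $\tau$-th predictor to $\pi(\tau+1)$, for $\tau=0,\ldots,q-1$. A wrong guess gives $|Z_{\tau+1}|\le|Z_\tau|/L$, and an abstention gives $|Z_{\tau+1}|\le(1-1/L)|Z_\tau|$. Every $Z_\tau$ contains $x$. Hence the total numbers of wrong guesses and of abstentions are at most, respectively,
\begin{equation}\label{counts}
\frac{\log_2n}{\log_2L}\le\frac{8d}{\log_2b}\le10t\qquad\hbox{and}\qquad L\ln n\le2db^{1/4}.
\end{equation}

\smallskip
\noindent{\em The batches.} Let $r_j=\min\{q,2^ja\}$, and let $J$ be the least index with $r_J=q$. Thus $2^J<2q/a$. Let $B_0=\{\pi(1),\ldots,\pi(a)\}$, and for $1\le j\le J$ let
$$B_j=\{\pi(r):r_{j-1}<r\le r_j\},\qquad\hbox{so that }|B_j|\le r_{j-1}=2^{j-1}a.$$
Choose $\tau_j$ uniformly from $\{0,\ldots,r_{j-1}-1\}$, independently of $\pi$, and use the $\tau_j$-th predictor on all of $B_j$. Let $w_j(x)$ and $\alpha_j(x)$ count its wrong guesses and its abstentions there.

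Given $\pi(1),\ldots,\pi(\tau)$, all later $\pi(r)$ have the same distribution. So the $\tau$-th predictor errs, or abstains, at any later position with the same probability as at position $\tau+1$. Average over $\tau_j$, and use \eqref{counts} and $|B_j|\le r_{j-1}$. For every $x$ we obtain
\begin{equation}\label{means}
\mathbb E\,w_j(x)\le10t,\qquad\mathbb E\,\alpha_j(x)\le2db^{1/4}.
\end{equation}

\smallskip
\noindent{\em The estimate.} Fix a unit vector $z$ and an outcome of $\pi,\tau_1,\ldots,\tau_J$. Repeated use of \eqref{split} gives
$$z^TH^{\rm off}z=z^TH^{B_0}z+\sum_{j=1}^J\sum_Yz_Y^TH^{B_j}z_Y,$$
where, for each $j$, $Y$ runs over the classes of points that agree on $B_0\cup\cdots\cup B_{j-1}$. All points of such a class have the same $\tau_j$-th predictor.

For each class, use \eqref{split} once more to divide $B_j$ into the coordinates where the predictor abstains and those where it guesses. Bound the first part by \eqref{direct}, and the second by Lemma \ref{guess} with $N_j=\lceil2^{j/2}\rceil$. This yields $k|z^TH^{\rm off}z|\le\sum_x\|z_x\|^2T(x)$, where
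$$T(x)=k+a+\sum_{j=1}^J\Big(k+\alpha_j(x)+3N_j\big(k+w_j(x)\big)+\frac{3|B_j|}{N_j}\Big).$$
The quantity $z^TH^{\rm off}z$ is not random, so we may replace $T(x)$ by its mean. By \eqref{means},
$$\mathbb E\,T(x)=O(a2^{J/2})+2Jdb^{1/4}=O(\sqrt{qa})+2Jdb^{1/4}.$$
Finally, $J\le\log_2(2q/t)\le2\log_2(2b)$, while $\sqrt{qt}=d\sqrt{b/\log_2(2b)}$. Hence $Jdb^{1/4}=O(\sqrt{qt})$. We conclude that $\mathbb E\,T(x)=O(\sqrt{q(k+t)})$ uniformly in $x$, as required.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{main}
There is an absolute constant $c_0$ for which the following hold, with the notation \eqref{par}.
\begin{itemize}
\item[(i)] For every $0<\eta\le n^{-1/2}$ there is an SDC collection of $m$ positive definite matrices in $\mathcal S^n$ with
$$K_k\le e^\eta\qquad\hbox{and}\qquad\kappa(\C)\ge e^{\eta\Lambda/5}.$$
\item[(ii)] Every SDC collection of $m$ matrices of order at most $n$, with $C_1$ invertible, satisfies $\kappa(\C)\le K_k^{\,c_0\Lambda}$.
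\end{itemize}
\end{thm}

\begin{proof}
For (i), take $u=\max\{1,\lfloor t/3\rfloor\}$ and $p=\lfloor q/u\rfloor$. Then $t/6\le u\le q$ and $q/2\le pu\le q$. We check that $(p+1)^u\le n$. This is clear when $u=1$. Otherwise $u\le t/3$. Since $\log_2(2b)\le b^2$ for $b\ge1$,
$$p+1\le6b\log_2(2b)+1\le(2b)^3,\qquad\hbox{so}\qquad(p+1)^u\le(2b)^t=2^d\le n.$$
Apply Lemma \ref{example} with $\varepsilon=\eta/\min\{k,\sqrt{ku}\}$. Then $K_k\le e^\eta$ and $\varepsilon\sqrt p\le1$. By concavity, $\arsinh\xi\ge0.88\,\xi$ on $[0,1]$. Also $\max\{u,k\}\ge(k+t)/7$. Therefore
$$\ln\kappa(\C)\ge0.88\,\eta\,\frac{\sqrt{pu\max\{u,k\}}}k\ge\frac{0.88}{\sqrt{14}}\,\eta\Lambda\ge\frac{\eta\Lambda}5.$$

For (ii), take $H$ from Lemma \ref{log}. For every $\lambda>2\ln K_k$, the matrix $H/\lambda$ satisfies \eqref{normal}. Lemma \ref{estimate} gives $\ln\kappa(\C)\le\|H^{\rm off}\|=O(\lambda\Lambda)$. Now let $\lambda$ decrease to $2\ln K_k$.
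\end{proof}

\begin{rem}\label{ends}
If $n\ge2^{m-1}$, then $t=q=m-1$ and $\Lambda$ has order $m/k$, so the exponent from \cite{Wermer} has the right order. If $m\ge n$, then $t=O(1)$ and $\Lambda$ has order $\sqrt{n/k}$. Note also that in (i) every subcollection of $k$ members has $\kappa\le e^\eta$, whether or not it contains $C_1$.
\end{rem}

The exponent in Theorem \ref{main} has to serve all values of $K_k$ at once. Our second result gives the exponent for large $K_k$ exactly. Its upper bound uses a halving argument of Sauer--Shelah type; a factor of the same size occurs in \cite{WY}.

\begin{thm}\label{large}
With the notation \eqref{par}, the following hold.
\begin{itemize}
\item[(i)] For every $K\ge1$ there is an SDC collection of $m$ positive definite matrices in $\mathcal S^n$ with $K_k\le K$ and $\kappa(\C)\ge K^{\lceil d/k\rceil}$.
\item[(ii)] Every SDC collection of $m$ matrices in $\mathcal S^n$ with $C_1$ invertible satisfies $\kappa(\C)\le n^{1+\log_2n}K_k^{\lceil d/k\rceil}$.
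\end{itemize}
\end{thm}

\begin{proof}
For (i), index an orthonormal basis $e_A$ of $\R^{2^d}$ by the sets $A\subset\{1,\ldots,d\}$. Define
$$T_ie_A=e_{A\triangle\{i\}},\qquad\omega(A)=K^{\lceil|A|/k\rceil},\qquad\Omega={\rm diag}(\omega(A)),\qquad U_i=\Omega T_i\Omega^{-1}.$$
The $T_i$ are commuting symmetric involutions, so one orthogonal matrix diagonalizes them all. Extend each $U_i$ by the identity to $\R^n$, and apply Remark \ref{realize} to the $d$ matrices $2I+U_i$.

Let $|S|\le k$. The matrix ${\rm diag}(\omega(A\setminus S))$ commutes with $T_i$ for $i\in S$. Hence $U_i=\Omega_ST_i\Omega_S^{-1}$ for $i\in S$, where $\Omega_S={\rm diag}(\omega(A)/\omega(A\setminus S))$ has diagonal entries in $[1,K]$. By Lemma \ref{inner}(i), $K_k\le K$. The product $U_1\cdots U_d$ maps $e_\emptyset$ to $K^{\lceil d/k\rceil}e_{\{1,\ldots,d\}}$, and Lemma \ref{inner}(ii) gives the bound on $\kappa(\C)$.

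For (ii), call a $\{0,1\}$-valued function of one coordinate a {\em test}. We claim the following for $Y\subset X$ with $|Y|<2^{r+1}$, where $r\ge0$ is an integer. On $Y$, a product of $l$ tests equals a signed sum of at most $(l+1)^r$ products, each of at most $\min\{l,r\}$ tests.

This is clear if $l=0$ or $r=0$. Otherwise we use induction on $l$ and write the product as $fF$, with $f$ a test. If $f=1$ on at most half of $Y$, expand $F$ on $Y\cap\{f=1\}$, with $r-1$ in place of $r$, and multiply by $f$. If not, write $fF=F-(1-f)F$. Expand the first $F$ on $Y$, and the second on $Y\cap\{f=0\}$ with $r-1$ in place of $r$. This gives at most $l^r+l^{r-1}\le(l+1)^r$ products, which proves the claim.

The indicator of a point $x\in X$ is a product of $q\le n-1$ tests. By the claim, $E_x$ is a signed sum of at most $n^{\log_2n}$ products, each of at most $d$ spectral projections of individual matrices $M_i$. By Lemma \ref{inner}(ii), a product of at most $k$ such projections has norm at most $K_k$. Thus $\|E_x\|\le n^{\log_2n}K_k^{\lceil d/k\rceil}$, and Lemma \ref{inner}(iii) completes the proof.
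\end{proof}

\begin{cor}
A bound $\kappa(\C)\le c(n)K_k$ holds for all SDC collections of $m$ matrices in $\mathcal S^n$ with $C_1$ invertible if and only if $k\ge d$.
\end{cor}

Thus, for $m>\log_2n$, three matrices at a time decide whether a congruence exists. To estimate its best condition number within a factor depending only on $n$, one needs $\lfloor\log_2n\rfloor+1$ at a time, counting $C_1$.

\section{The conditioning problem of singular collection}

Let $\C$ be SDC, and let $C_1$ have corank $s=\dim\ker C_1$. The idea is to spend at most $s$ matrices once, in order to split the problem into nonsingular pieces. Section 2 then applies to each piece. We first need a substitute for the joint eigenspaces.

Let $R$ diagonalize $\C$, and let $\ell_1,\ldots,\ell_n$ be the columns of $R^{-T}$. Then
\begin{equation}\label{rankone}
C_i=\sum_{j=1}^nc_{ij}\ell_j\ell_j^T.
\end{equation}
Put $c_j=(c_{1j},\ldots,c_{mj})^T$. Discard the indices with $c_j=0$, and group the others into classes of proportional vectors $c_j$. The spans $W_\beta$ of the vectors $\ell_j$ in the various classes will be called the {\em components} of $\C$.

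\begin{lem}\label{components}
The components do not depend on $R$. Moreover, $\kappa(\C)$ is the least $c\ge1$ for which some inner product on $\bigoplus_\beta W_\beta$ makes the components orthogonal and satisfies
$$\|v\|^2\le\langle v,v\rangle\le c^2\|v\|^2.$$
\end{lem}

\begin{proof}
The range of $\sum_i\mu_iC_i$ is spanned by the $\ell_j$ with $\mu^Tc_j\ne0$. For generic $\mu$ it is $\bigoplus_\beta W_\beta$. It becomes smaller exactly on the hyperplanes $c_j^\perp$, one for each class. At a generic point of the hyperplane of class $\beta$, it is the sum of the components other than $W_\beta$. These spaces depend only on $\C$, and each component is an intersection of some of them.

Given $R$, declare the $\ell_j$ orthonormal and rescale. This gives an inner product with $c=\cond R$.

Conversely, let an inner product with constant $c$ be given. By \eqref{rankone}, each $C_i$ is a linear combination of fixed symmetric matrices $B_\beta$ with range $W_\beta$. Write $B_\beta=F_\beta D_\beta F_\beta^T$, where the columns of $F_\beta$ form a basis of $W_\beta$ that is orthonormal for $\langle\cdot,\cdot\rangle$. After an orthogonal change of this basis, $D_\beta$ is diagonal. Form a square matrix $F$ from all the $F_\beta$ and a Euclidean orthonormal basis of $(\bigoplus_\beta W_\beta)^\perp$. Then $\cond F\le c$, and $F^{-T}$ diagonalizes $\C$.
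\end{proof}

\begin{thm}\label{singular}
With the notation \eqref{par}, the following hold.
\begin{itemize}
\item[(i)] Let $k<s\le q$. There are SDC collections of $m$ nonzero, singular, positive semidefinite matrices in $\mathcal S^n$, with $C_1$ of corank $s$, for which $K_k\le\sqrt{s+1}$ and $\kappa(\C)$ is arbitrarily large.
\item[(ii)] Let $k\ge s$. Every SDC collection of $m$ matrices in $\mathcal S^n$ with $C_1$ of corank $s$ satisfies $\kappa(\C)\le K_k^{\,2+2c_0\Lambda}$.
\end{itemize}
\end{thm}

\begin{proof}
For (i), let $0<\delta<1$. Choose a basis $\ell_1,\ldots,\ell_{s+1}$ of $\R^{s+1}$ with Gram matrix $I-\frac{1-\delta}{s+1}\mathbf1\mathbf1^T$. Put
$$C_1=\ell_1\ell_1^T\oplus I_{n-s-1},\qquad C_j=\ell_j\ell_j^T\oplus0_{n-s-1}\quad(2\le j\le s+1),$$
and complete the collection with positive multiples of $C_1$.

The Gram matrix of at most $s$ of the vectors $\ell_j$ has its eigenvalues in $[1/(s+1),1]$. Since $k+1\le s$, Lemma \ref{components} gives $K_k\le\sqrt{s+1}$. For the whole collection, the $\ell_j$ lie in distinct components. An inner product as in Lemma \ref{components} must therefore satisfy
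$$\tfrac12\le\|\ell_2\|^2\le\Big\langle\sum_j\ell_j,\sum_j\ell_j\Big\rangle\le c^2\Big\|\sum_j\ell_j\Big\|^2=c^2(s+1)\delta.$$
So $\kappa(\C)\to\infty$ as $\delta\to0$.

For (ii), exactly $s$ indices $j$ in \eqref{rankone} have $c_{1j}=0$. For each of them with $c_j\ne0$, choose an $i$ with $c_{ij}\ne0$. Let $S_0$ be the set of chosen $i$. Then $|S_0|\le k$, the collections $\C_{S_0}$ and $\C$ discard the same indices, and each component $W$ of $\C_{S_0}$ is a sum of components of $\C$. Apply Lemma \ref{components} to $\C_{S_0}$. For $v=\sum_Wv_W$ with $v_W\in W$, it gives
\begin{equation}\label{coarse}
K_k^{-2}\|v\|^2\le\sum_W\|v_W\|^2\le K_k^2\|v\|^2.
\end{equation}

Fix $W$. Keep in \eqref{rankone} only the terms with $\ell_j\in W$. This defines an SDC collection $\C^W$ on the Euclidean space $W$, whose components are those of $\C$ contained in $W$. One of its members, with index $h\in\{1\}\cup S_0$, is invertible. Distinct components of a subcollection of $\C^W$ lie in distinct components of the corresponding subcollection of $\C$. By Lemma \ref{components}, the value of $\kappa$ for the former subcollection is at most its value for the latter.

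If $k\ge2$, member $h$ together with any $k-1$ others thus has $\kappa\le K_k$. Replacing $k$ by $k-1$ at most doubles $\Lambda$, so Theorem \ref{main}(ii) gives
$$\kappa(\C^W)\le K_k^{2c_0\Lambda}.$$
If $k=1$, then $s\le1$. Either we may take $h=1$, or $W$ is a line, and the same bound holds.

Finally, take an optimal inner product for each $\C^W$ and form their orthogonal sum. By \eqref{coarse}, it lies between $K_k^{-2}\|v\|^2$ and $K_k^{2+4c_0\Lambda}\|v\|^2$. After rescaling, Lemma \ref{components} gives the result.
\end{proof}

\section{Implications of conditioning in Quadratic Optimization}

A homogeneous QCQP whose forms are SDC becomes a linear program in the squares of the new variables \cite[Section 4]{NNLS}. Let us add a Euclidean trust region:
\begin{equation*}
{\rm(P)}\hspace*{0.6cm}
\begin{array}{ll}
\min&v^TC_1v\\
{\rm s.t.}&v^TC_iv\le a_i,\quad i=2,\ldots,m,\\
&v^Tv\le1.
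\end{array}
\end{equation*}
In general $\C\cup\{I\}$ is not SDC. To retain a linear program, one may replace $v^Tv$ by $v^TGv$, where $\C\cup\{G\}$ is SDC and $I\preceq G\preceq\gamma^2I$. The resulting optimal value lies between the values of (P) for the radii $1$ and $1/\gamma$.

The least possible $\gamma$ is exactly $\kappa(\C)$. Indeed, a congruence for $\C\cup\{G\}$ can be rescaled to satisfy $R^TGR=I$, and then $\cond R\le\gamma$. Conversely, an optimal $R$ for $\C$ gives $G=\|R\|^2(RR^T)^{-1}$. Hence Theorems \ref{main}--\ref{singular} bound the loss of radius for the whole program in terms of the losses for its subprograms with $k$ of the constraints $v^TC_iv\le a_i$. With many constraints there is a sharp threshold.

\begin{cor}\label{threshold}
Let $m\ge n$, $1\le k<n$ and $\delta>0$ depend on $n$. Consider the SDC collections with $C_1$ invertible and $K_k\le1+\delta$. The values $\kappa(\C)$ are bounded uniformly in $n$ if and only if the sequence $\delta\sqrt{n/k}$ is bounded.
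\end{cor}

\begin{proof}
By Theorem \ref{main}(ii) and Remark \ref{ends}, $\ln\kappa(\C)=O(\delta\sqrt{n/k})$. Conversely, apply Lemma \ref{example} with $u=1$, $p=n-1$ and $\varepsilon=\ln(1+\delta)/\sqrt k$. Since $e^{\arsinh\xi}\ge2\xi$, it gives a collection with $K_k\le1+\delta$ and
$$\kappa(\C)\ge2\ln(1+\delta)\sqrt{(n-1)/k}.$$
As $(n-1)/k\ge1$, this is unbounded whenever $\delta\sqrt{n/k}$ is.
\end{proof}

For instance, take $m=n$, $u=1$, $p=n-1$ and $\varepsilon=1/\ln n$ in Lemma \ref{example}. Every triple in this collection of positive definite matrices is diagonalized by a congruence of condition number $1+o(1)$. Yet every common congruence has condition number at least $2\sqrt{n-1}/\ln n$.

Our theorems determine exponents, and they leave one regime open. Fix $k=1$ and a bound $K>1$ on $K_1$, and let $n$ grow with $m\ge n$ and $C_1$ invertible. The examples of Section 2 force $\kappa(\C)$ to grow like a power of $n$, while the upper bound in Theorem \ref{large} is superpolynomial. We do not know whether a polynomial bound holds there.

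\end{document}
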